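# Where Simulated Annealing Settles: Long-Run Error on Graphs with Noisy Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulated annealing with noisy observations, run at a fixed temperature and batch size, settles at some distance from the optimum. We determine this long-run error in the worst case over the two function classes of Nguyen et al. (2019). For strongly convex functions on graphs of degree $d$, we find it up to an absolute constant for every temperature and batch size. The optimal batch size grows like $\sqrt{d\log^3 d}$, whereas the known guarantee uses $d^2$. For nearly convex functions with escape paths of length $r$, the error is logarithmic in $d$ without noise. With noise it contains a tower of exactly $\lfloor r/2\rfloor$ exponentials, which contradicts the published bound for $r\ge2$. The tower disappears if the estimate at the current node is not refreshed.

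## 1 Introduction

Many discrete objectives can only be measured through noisy experiments. A common way to minimize such an objective is to run simulated annealing on sample averages. In each round, the learner measures the current node and a random neighbor, and applies the Metropolis rule to the two estimates. The user has to choose a temperature and a batch size.

Nguyen et al. (2019) introduced strongly convex and nearly convex functions on graphs to explain why this procedure works in large problems. Their analysis fixes one temperature and one batch size for each class. We ask what happens for other choices. How far from the optimum does the algorithm settle, and how much of that error is caused by the noise?

One might expect the noise to act as additional temperature. Its effect is in fact much larger. With fresh estimates the chain is not reversible, and a sawtooth profile drives it in one direction, even uphill. We measure how much damage this can do under each convexity condition.

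### 1.1 Related Work

To our knowledge, the best guarantees for these classes are those of Nguyen et al. (2019, Theorem 2). Gelfand and Mitter (1989), Gutjahr and Pflug (1996), and Bouttier and Gavra (2019) prove convergence on a fixed graph when the noise is made to vanish. Branke et al. (2008) use the noise as a source of temperature. Ceperley and Dewing (1999) restore reversibility for Gaussian noise of known variance, and we use their identity in Lemma 3.

In statistics, the algorithm is called Monte Carlo within Metropolis (Beaumont, 2003; Andrieu and Roberts, 2009). Perturbation bounds compare it with the exact chain through a mixing rate (Alquier et al., 2016; Rudolf and Schweizer, 2018). Lin et al. (2023) show that graphical models tolerate errors as large as the square root of that rate. We assume no mixing rate, and we also cover stationary laws that are far from the Gibbs law.

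The closest precursor of our lower bounds is Medina-Aguayo et al. (2016). They make the noisy chain transient on the positive integers, using either an asymmetric proposal or node-dependent noise of period three. Our instances have symmetric proposals and identical Gaussian noise at all nodes.

We borrow the entropy production formula of Schnakenberg (1976) and the idea of a ratchet (Reimann, 2002). Defeating the Metropolis rule by offering many uphill moves goes back to Sasaki and Hajek (1988) and Jerrum (1992).

### 1.2 Contributions

Let $\gamma$ be the inverse temperature and $\sigma$ the noise level of an estimated difference. Put $\tau=\max\{1/\gamma,\sigma\}$ and $\theta=\min\{1,\gamma\sigma\}$. For $m$-strongly convex functions with $m\le1$ and $\alpha=m/(1+m)$, we show that the worst-case long-run error is of order
$$\frac{\tau}{\alpha}\left(\log d+\theta^4d\right).$$
For a given batch size, the best temperature beats the greedy limit $\gamma\to\infty$ by a factor of order $(d/\log d)^{3/4}$, although there are no local minima to escape. A finite-time version lowers the degree dependence of the total sample complexity from $d^3$ to $(d\log d)^{3/2}$, at the price of a term logarithmic in the size of the graph.

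For $(\alpha,c,r)$-nearly convex functions, take $\gamma=1/c$ as in Nguyen et al. (2019), and let $\sigma\le c$. For fixed $r$ and large $d$, we show that the worst-case long-run error is of order
$$\frac{c}{\alpha}\left(\log d+\theta^4\exp_{\lfloor r/2\rfloor}\big(d^{\Theta(1)}\big)\right),$$
where $\exp_k$ is the $k$-fold iterated exponential. Only a batch of tower size removes the second term.

### 1.3 Notations

The graph is connected, has $n$ nodes, and has degrees at most $d$, where $d\ge3$. The real function $f$ has a unique minimizer $x^*$, and we normalize $f(x^*)=0$. An observation at $x$ is $f(x)$ plus independent centered $R$-sub-Gaussian noise, whose law may depend on $x$.

In a round at $x$, each neighbor is proposed with probability $1/d$. If $y$ is proposed, the algorithm averages $s$ new observations at each of $x$ and $y$. It moves with probability $\min\{1,e^{-\gamma(\hat f_y-\hat f_x)}\}$. Thus $\sigma=R\sqrt{2/s}=\theta\tau$.

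Let $P$ be the transition kernel. It is irreducible and $P(x^*,x^*)>0$, so the chain converges to its stationary law $\mu$. The *long-run error* is
$$\mathbf E_\mu f=\lim_{t\to\infty}\mathbf E f(x_t).$$

We write $\exp_0(y)=y$ and $\exp_{k+1}(y)=e^{\exp_k(y)}$. The constant $C$ may change from line to line. It is absolute, except in results on nearly convex functions, where it may depend on $r$.

### 1.4 Convexity

Both definitions are due to Nguyen et al. (2019).

**Definition 1 (Strongly Convex Functions).** The function $f$ is $m$-strongly convex if every node has a path to $x^*$ along which $f$ strictly decreases and each drop is at least $1+m$ times the next.

Summing a geometric series shows that every $x\ne x^*$ then has a neighbor $z$ with $f(z)\le(1-\alpha)f(x)$, where $\alpha=m/(1+m)$.

**Definition 2 (Nearly Convex Functions).** Let $0<\alpha\le1$. Let $\mathcal C$ consist of $x^*$ and all nodes $x$ that have a neighbor $z$ with $f(z)\le(1-\alpha)f(x)$. The function is $(\alpha,c,r)$-nearly convex if every $x$ has a path of at most $r$ edges to $\mathcal C$ on which $f\le f(x)+c$.

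Appending the improving step, when there is one, gives every $x$ a path $x=z_0,\dots,z_\ell$ with
$$\ell\le r+1,\qquad \max_i f(z_i)\le f(x)+c,\qquad f(x)-f(z_\ell)\ge\alpha f(x)-c. \tag{1}$$

## 2 Bounding the Long-Run Error

Both upper bounds rest on two lemmas. The first shows that the noise disturbs detailed balance only at second order.

**Lemma 1.** Let $\gamma\sigma\le1$. For neighbors $x,y$ and $\delta=f(y)-f(x)$,
$$\tfrac12e^{-\gamma\delta_+}\le dP(x,y)\le2e^{-\gamma\delta},\qquad\left|\log\frac{P(x,y)}{P(y,x)}+\gamma\delta\right|\le\frac{\theta^2}2 .$$

*Proof.* The variable $Y=\gamma(\hat f_y-\hat f_x-\delta)$ is centered and $\theta$-sub-Gaussian. Put $\chi(Y)=\min\{1,e^{-\gamma\delta-Y}\}$, so that $dP(x,y)=\mathbf E\chi(Y)$. The upper bound follows from $\mathbf Ee^{-Y}\le e^{1/2}$. The lower bound follows from Jensen's inequality and $\mathbf EY_+\le1/2$.

Since $\chi$ is nonincreasing, Chebyshev's association inequality gives
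$$dP(y,x)=e^{\gamma\delta}\,\mathbf E[e^Y\chi(Y)]\le e^{\gamma\delta+\theta^2/2}\,dP(x,y).$$
Exchanging $x$ and $y$ completes the proof. ∎

Call a kernel $Q$ *$\xi$-balanced* if $Q(y,x)\le e^{\gamma(f(y)-f(x))+\xi}Q(x,y)$ for all $x,y$. For a positive probability vector $\nu$, define
$$g=\gamma f+\log\nu,\qquad \mathcal D(\nu)=\sum_{x,y}\nu(x)Q(x,y)\,(g(x)-g(y)).$$
If $\nu$ is stationary for $Q$, then $\mathcal D(\nu)=0$.

**Lemma 2.** Let $Q$ be $\xi$-balanced. Suppose that each $x$ in a set $S$ has a node $z(x)$ with $f(z(x))<f(x)$ and $Q(x,z(x))\ge q>0$. Then
$$\mathcal D(\nu)+\frac{\xi^2}8\ge q\sum_{x\in S}\nu(x)\big(g(x)-g(z(x))-2\xi-1\big)_+ .$$

*Proof.* Take distinct $x,y$ with $Q(x,y)>0$. Put $I=\nu(x)Q(x,y)$, $I'=\nu(y)Q(y,x)$ and $L=\log(I/I')$. Then $g(x)-g(y)=L-\zeta$ with $|\zeta|\le\xi$. The pair $\{x,y\}$ contributes to $\mathcal D(\nu)$ the amount
$$(I-I')(L-\zeta)=(I+I')\tanh(L/2)(L-\zeta)\ge-(I+I')\,\xi^2/8,$$
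where we used $|\tanh(L/2)|\le|L|/2$.

If $g(x)-g(y)>2\xi+1$, then $L>\xi$, and the contribution is at least
$$I(1-e^{-L})(L-\xi)\ge I(L-\xi-1)\ge I\,(g(x)-g(y)-2\xi-1).$$
The pairs $\{x,z(x)\}$ are distinct, and the sum of $I+I'$ over all pairs is at most one. Summing proves the claim. ∎

### 2.1 Strongly Convex Problems: Free Energy

**Theorem 1.** Let $f$ be $m$-strongly convex.

(a) If $\gamma\sigma\ge1$, then $\mathbf Ef(x_t)\le(1-\alpha/d)^tf(x_0)+d\sigma/\alpha$.

(b) If $\gamma\sigma\le1$, then
$$\mathbf E_\mu f\le\bar\varepsilon:=\frac{\log d+2+\theta^4d/16}{\alpha\gamma}.$$

(c) In case (b), let $T\ge\frac{2d}\alpha\max\{1,\ \log(f(x_0)/\bar\varepsilon),\ \alpha\log_dn\}$. Draw $t$ uniformly from $[T,2T]$ and run a Poisson$(t)$ number of rounds. The final node has expected error at most $4\bar\varepsilon$.

*Proof.* Part (a) is the drift argument of Nguyen et al. (2019). A rise of $\delta>0$ is accepted with probability at most $e^{1/2-\delta/\sigma}$, so that neighbor adds at most $\sigma/d$ to the drift. For $x\neq x^*$, the best neighbor offers a drop $\Delta\ge\alpha f(x)$. It is rejected with probability at most $e^{-\Delta^2/(2\sigma^2)}$, so it adds at most $(\sigma-\Delta)/d$. Hence $Pf\le(1-\alpha/d)f+\sigma$, and we iterate.

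For (b), apply Lemma 2 with $Q=P$, $\xi=\theta^2/2$ and $q=1/(2d)$, where $z(x)$ is the best neighbor of $x\ne x^*$. We have
$$\log\frac{\nu(z(x))}{\nu(x)}\le\log d-1+\frac{\nu(z(x))}{d\,\nu(x)}.$$
Each node has at most $d$ preimages under $z$, so $\sum_x\nu(z(x))\le d$. With $\lambda=\alpha/(2d)$, it follows that
$$\mathcal D(\nu)\ge\frac{\gamma\alpha\,\mathbf E_\nu f-\log d-2}{2d}-\frac{\theta^4}{32}=\gamma\lambda\,(\mathbf E_\nu f-\bar\varepsilon). \tag{2}$$
Taking $\nu=\mu$ proves (b).

For (c), let $\nu_t$ be the law after Poisson$(t)$ rounds. It is positive for $t>0$ and satisfies $\dot\nu_t=\nu_tP-\nu_t$. Put $E(t)=\mathbf E_{\nu_t}f$ and
$$F(t)=E(t)+\gamma^{-1}\sum_x\nu_t(x)\log\nu_t(x).$$
Then $-\gamma^{-1}\log n\le F\le E$ and $F(0)=f(x_0)$. By (2),
$$F'=-\mathcal D(\nu_t)/\gamma\le-\lambda(E-\bar\varepsilon)\le-\lambda(F-\bar\varepsilon).$$
The last bound gives $F(T)\le2\bar\varepsilon$. Integrating the one before it gives
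$$\frac1T\int_T^{2T}E(t)\,dt\le\bar\varepsilon+\frac{2\bar\varepsilon+\gamma^{-1}\log n}{\lambda T}\le4\bar\varepsilon.\qquad∎$$

In all cases, $\mathbf E_\mu f\le C(\tau/\alpha)(\log d+\theta^4d)$.

### 2.2 Nearly Convex Problems: Valleys

The path in (1) may descend into a deep valley and climb out again. It has room for $\lfloor r/2\rfloor$ such valleys, and each costs one exponential.

**Theorem 2.** Let $f$ be $(\alpha,c,r)$-nearly convex with $r\ge1$, and put $k=\lfloor r/2\rfloor$. If $\gamma=1/c$ and $\sigma\le c$, then
$$\mathbf E_\mu f\le\frac{Cc}\alpha\left(\log d+\theta^4\exp_k(d^C)\right).$$

*Proof.* Rescale so that $c=\gamma=1$. The kernel $Q=\frac1{r+1}\sum_{j=1}^{r+1}P^j$ preserves $\mu$. Comparing each path with its reversal through Lemma 1 shows that $Q$ is $\xi$-balanced with $\xi=(r+1)\theta^2/2$.

Fix $x$ and its path (1). Let $D_j=f(x)-\min_{i\le j}f(z_i)$, with $D_{-1}=0$. Suppose that $D_j>D_{j-1}$. Then step $j$ is downhill, and every earlier step rises by at most $D_{j-2}+1$. Lemma 1 gives
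$$Q(x,z_j)\ge K^{-1}e^{-rD_{j-2}},\qquad K=(r+1)(2d)^{r+1}e^r. \tag{3}$$

*A second moment bound.* Let $W=f(x')-f(x)$ with $x'\sim Q(x,\cdot)$, and let $\Gamma(x)=\mathbf EW_-$ be the expected decrease. By Lemma 1, the first three moments of $W_+$ are at most $C$. Since $W_-\le f(x)$,
$$(f+W)^3-f^3\le3f^2W_++3fW_+^2+W_+^3-f^2W_-.$$
Thus $Qf^3-f^3\le C_1(f^2+1)-f^2\Gamma$ for a constant $C_1$. By stationarity,
$$\mathbf E_\mu f^2\le\mathbf E_\mu\big[f^2(C_1+1-\Gamma)\big]+C_1. \tag{4}$$

By (3) and the monotonicity of $D_j$, we have $D_j\le K\Gamma(x)e^{rD_{j-2}}$ for $1\le j\le\ell$. Suppose that $\Gamma(x)\le C_1+1$, and put $K'=K(C_1+1)$. Then $D_j\le X_t$ for $j\le2t+2$, where $X_0=K'$ and $X_{t+1}=K'e^{rX_t}$. Induction, using $y\le e^{y/2}$, gives $2rX_t\le\exp_t(2rK')$.

Since $\ell\le2k+2$, (1) yields $\alpha f(x)\le H:=\exp_k(2rK')$ at all such $x$. At the other nodes the bracket in (4) is nonpositive. Hence $\mathbf E_\mu f^2\le CH^2/\alpha^2$.

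*The first moment.* Choose $1\le D\le C\log d$ such that
$$(d+1)^{r+1}e^{2\xi+2}(1+t)e^{-t}\le\tfrac12\quad\text{for all }t\ge D.$$
Let $S=\{x:\alpha f(x)\ge D+1\}$. For $x\in S$, let $z(x)$ be the first node on its path with value at most $f(x)-D$. By (3), $Q(x,z(x))\ge d^{-C}$.

Take $\nu=\mu$, and let $S'\subseteq S$ be the set where $g(x)-g(z(x))\ge2\xi+2$. Lemma 2 gives $\mu(S')\le\theta^4d^C$.

For $x\in S\setminus S'$, put $z=z(x)$ and $t=f(x)-f(z)\ge D$. Then
$$\mu(x)\le e^{2\xi+2-t}\mu(z),\qquad f(x)\le(1+t)(f(z)+1).$$
A node has at most $(d+1)^{r+1}$ preimages under $z(\cdot)$. So $S\setminus S'$ contributes at most $\frac12(\mathbf E_\mu f+1)$ to $\mathbf E_\mu f$. Applying the Cauchy–Schwarz inequality on $S'$, we get
$$\mathbf E_\mu f\le\frac{D+1}\alpha+\frac{\mathbf E_\mu f+1}2+\frac{\sqrt{C\theta^4d^CH^2}}\alpha .$$
The inequality $\sqrt y\le1+y$ finishes the proof. ∎

For comparison, consider the pseudo-marginal variant (Beaumont, 2003; Andrieu and Roberts, 2009). It measures only the proposed node, and keeps the estimate of the current node until it moves.

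**Proposition 1.** For an $(\alpha,c,r)$-nearly convex function and any $\gamma$ and $s$, the stationary error of this variant is at most
$$\frac1\alpha\left(c+\frac{(r+1)\log(d+1)}\gamma+\frac{\gamma\sigma^2}4\right).$$

*Proof.* Let $\nu_x$ be the law of $\hat f_x$. The chain on pairs (node, estimate) is reversible for $e^{-\gamma v}\nu_x(dv)$. Its stationary law on nodes is $\tilde\mu(x)\propto\beta_xe^{-\gamma f(x)}$ with $1\le\beta_x\le e^{\gamma^2\sigma^2/4}$. If $z(x)$ is the endpoint in (1), then
$$\mathbf E_{\tilde\mu}e^{\gamma(\alpha f-c)}\le e^{\gamma^2\sigma^2/4}\sum_x\tilde\mu(z(x))\le e^{\gamma^2\sigma^2/4}(d+1)^{r+1}.$$
Jensen's inequality gives the claim. ∎

## 3 Hard Instances

From now on, the noise is $N(0,R^2)$ at every node. A rise of $t$ is accepted with probability
$$a(t)=\mathbf E\min\{1,e^{-\gamma(t+\sigma Z)}\},\qquad Z\sim N(0,1).$$
The function $\psi(t)=\log(a(-t)/a(t))$ is odd and increasing. Without noise it equals $\gamma t$. With noise, two small climbs are cheaper than one large climb, as the next lemma shows.

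**Lemma 3.** We have $\psi(t)\le2\gamma t$ for $t\ge0$, and $\psi(\sigma/5)\le\frac12\log2$. Moreover, put $A=\theta^2/8$. There are $u\ge\sigma$ and $b\in[\theta\sigma/C,\sigma]$ such that $a(2u)\ge1/C$ and
$$2\psi(u)-\psi(2u-t)\le-A\qquad\text{for }0\le t\le b. \tag{5}$$

*Proof.* Rescale so that $\sigma=1$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. With an independent standard exponential variable $X$,
$$a(t)=\mathbf P(X/\gamma-Z\ge t)=\Phi(-t)+e^{\gamma^2/2-\gamma t}\Phi(t-\gamma).$$
The first expression gives $|a'|\le\min\{\gamma,0.4\}$ and $0\le a(t)-\Phi(-t)\le1/\gamma$. In particular, $\psi(1/5)\le\log(0.58/0.42)<\frac12\log2$.

The second expression gives
$$h(t):=-a'(t)/a(t)=\gamma\big(1-\Phi(-t)/a(t)\big)\in[0,\gamma],$$
so $\psi'\le2\gamma$. It also gives the Ceperley–Dewing identity $a(-t)=e^{\gamma t+\gamma^2/2}a(t+\gamma)$. Therefore
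$$\psi(t)=\gamma t+\frac{\gamma^2}2-\int_t^{t+\gamma}h. \tag{6}$$

We claim that $\psi(2u)-2\psi(u)\ge\theta^2/4$ for some $u\in[1,C]$. As $\gamma\to\infty$, $\psi(t)$ tends to $\log(\Phi(t)/\Phi(-t))$, and $\psi(2)-2\psi(1)$ tends to $0.42\ldots$. So $u=1$ works whenever $\gamma$ exceeds an absolute constant $\gamma_0$.

Otherwise take $u=\gamma_0+2$. For $t\ge\gamma+2$, we have $\Phi(-t)\le\varphi(t)/2$ and
$$a(t)-\Phi(-t)=\varphi(t)\,\frac{\Phi(t-\gamma)}{\varphi(t-\gamma)}\ge18\,\varphi(t).$$
Hence $h(t)\ge7\gamma/8$ there. By (6), $\psi(u)\le\gamma u-3\gamma^2/8$ and $\psi(2u)\ge2\gamma u-\gamma^2/2$. This proves the claim.

On $[-2u,2u]$ we have $a\ge\Phi(-2u)\ge1/C$, and so $\psi'\le C\theta$. Taking $b$ to be a small multiple of $\theta$ gives (5). ∎

We describe instances by *diagrams*. A diagram is a finite connected graph whose vertices, called classes, have values $f(v)\ge0$ and positive integer sizes $|v|$. Its edges have positive integer multiplicities in each direction, with
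$$|v|\,\kappa(v,v')=|v'|\,\kappa(v',v).$$
The degree $\sum_{v'}\kappa(v,v')$ must be at most $d$. Classes of value zero must exist and have degree at most $d-2$.

To obtain a graph, multiply all sizes by $2d$. Replace each edge by a biregular bipartite graph whose degrees are the two multiplicities. Then raise all degrees to $d$ with a circulant graph inside each class, containing a Hamilton cycle in each zero class. The result is connected and $d$-regular. The class of the current node is a Markov chain with transition probabilities
$$\kappa(v,v')\,a(f(v')-f(v))/d,$$
so it suffices to study that chain.

The zero classes have tied values. We break the ties with an arbitrarily small $\iota>0$, using the continuity of the stationary law.

- In Section 3.1 there is one zero class. Give its nodes the values $\iota(2^t-1)$, $t=0,1,\dots$, along the Hamilton cycle. Since $m\le1$, every strongly convex path to this class extends to the unique minimizer.
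- In Section 3.2, alternate the values $\iota$ and $2\iota$ along each Hamilton cycle, and change a single $\iota$ to $0$. Since $\alpha\le1/2$, the nodes of value $2\iota$ lie in $\mathcal C$, and the other nodes of these classes are adjacent to them. Nodes of a positive class adjacent to a zero class remain in $\mathcal C$.

### 3.1 Strongly Convex Problems: A Sawtooth Ladder

**Theorem 3.** For all $d\ge3$, $0<m\le1$, $\gamma>0$ and $s\ge1$, there is an $m$-strongly convex function on a $d$-regular graph with
$$\mathbf E_\mu f\ge\frac\tau{C\alpha}\left(\log d+\theta^4d\right).$$

*Proof.* We use one diagram for each term.

*Branching.* Take a path of classes $0,\dots,K$. The first edge has multiplicity one in both directions. The others have multiplicity $d-1$ upward and one downward. Put $f(0)=0$ and
$$f(j)-f(j-1)=D(1+m)^{j-K},\qquad D=\max\Big\{\frac{\log(d-1)}{4\gamma},\frac\sigma5\Big\}.$$
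This function is $m$-strongly convex. Lemma 3 gives $\psi(D)\le\frac12\log(d-1)$. Hence $\mu(j)\ge\sqrt2\,\mu(j-1)$ for $j\ge2$, and $\mu(0)\le\sqrt d\,\mu(1)$. For large $K$, we get $\mu(K)\ge1/4$ and $f(K)\ge D/(2\alpha)$, so the error is at least $D/(8\alpha)$.

This proves the theorem when $\theta^4d$ is bounded by a constant. It also gives the logarithmic term when $\gamma\sigma\le1$, and that term is dominated by the other when $\gamma\sigma>1$. It remains to obtain error $\tau\theta^4d/(C\alpha)$ when $\theta^4d$ exceeds a large constant.

*The ladder.* Let $L\ge2$ be an integer, fixed below, and let $J$ be the largest integer with $(1+m)^{J-1}\le L$. Put $p_0=y_0=0$, and for $1\le j\le J$ put
$$p_j=p_{j-1}+\lceil(1+m)^{j-1}\rceil,\qquad y_{p_j}=y_{p_{j-1}}+b(1+m)^{j-1}.$$
Interpolate $y_p$ linearly, so that all its increments lie in $[b/2,b]$.

Take classes $0,\dots,N$ of equal size, where $N=3p_J\ge3(L-1)/m$, with values
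$$f(3p)=y_p,\qquad f(3p+1)=y_p+u,\qquad f(3p+2)=y_p+2u.$$
Note that $f(i)\ge bi/6$. Join consecutive classes with multiplicity $w=\lfloor d/3\rfloor$.

For each $i\ge2$, let $j$ be the largest index with $3p_j\le i$. Add an edge of multiplicity one, called a *chute*, from $i$ to $3p_{\max\{j-1,0\}}$. If $j\ge1$, the first chute drops by at least $b(1+m)^{j-1}$, and the following chutes drop by $b(1+m)^{j-2},\dots,b$. Classes $1$ and $2$ are adjacent to class $0$. Thus $f$ is $m$-strongly convex. Each chute spans at most $6L$ classes, and each class receives at most $6L$ chutes.

*The drift.* Let $\rho_i^\pm=\frac wd\,a(f(i\pm1)-f(i))$, which is at least $1/C$. Put $\omega_i=1$ if $3$ divides $i$, and $\omega_i=e^{A/3+\psi(u)}\omega_{i-1}$ otherwise. For $i<N$, the weights $W_i=\omega_i/\rho_i^+$ lie in $[1,\Lambda]$ for an absolute constant $\Lambda$. For $1\le i<N$,
$$\rho_i^-W_{i-1}=e^{\psi(f(i)-f(i-1))}\omega_{i-1}\le e^{-A/3}\omega_i,$$
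where we use (5) when $3$ divides $i$.

Let $U(i)=\sum_{l=i}^{N-1}W_l$. At each $i<N$, the moves to $i\pm1$ change $U$ in expectation by at most $-(1-e^{-A/3})\omega_i\le-A/4$. The one downward chute is taken with probability at most $1/d$, and it raises $U^2$ by at most $12\Lambda^2NL$. Climbing a chute lowers $U^2$. Therefore, for all $i\le N$,
$$PU^2(i)-U^2(i)\le-\frac A2U(i)+\Lambda^2+\frac{12\Lambda^2NL}d .$$

Choose $L=\lfloor Ad/(96\Lambda^2)\rfloor$. Since $A^2d$ is large, $L$ is large, $N\ge8\Lambda^2/A$, and all degrees are at most $2w+6L+1\le d-2$. Averaging the last display under $\mu$ gives
$$\mathbf E_\mu(N-i)\le\mathbf E_\mu U\le N/2.$$
We conclude that $\mathbf E_\mu f\ge bN/12\ge\sigma\theta^3d/(Cm)\ge\tau\theta^4d/(C\alpha)$. ∎

The ladder instance has only $O(d^2/m)$ nodes. Theorems 1 and 3 together determine the best tuning.

**Corollary 1.** Let $m\le1$. Let $s^*$ be the least batch size for which some temperature guarantees long-run error at most $\varepsilon$ on all $m$-strongly convex instances of degree $d$. Then
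$$s^*=\Theta\left(1+\frac{R^2\sqrt{d\log^3d}}{\alpha^2\varepsilon^2}\right).$$
This order is attained with $\gamma=\Theta(\log d/(\alpha\varepsilon))$. With that tuning, expected error $\varepsilon$ is reached after an expected
$$O\Big(s^*d\,\big(\alpha^{-1}\log(2+f(x_0)/\varepsilon)+\log_dn\big)\Big)$$
observations. Any $\gamma\ge d/(e\alpha\varepsilon)$ requires $s=\Omega(R^2d^2/(\alpha\varepsilon)^2)$.

*Proof.* The worst-case error is of order $(\sigma/\alpha)(\theta^{-1}\log d+\theta^3d)$. Its minimum over $\theta\in(0,1]$ is of order $(\sigma/\alpha)\,d^{1/4}\log^{3/4}d$, attained at $\theta^4=\log d/d$. This gives $s^*$, and Theorem 1(c) gives the number of observations.

For the last claim, if $\gamma\sigma\le1$ then $\sigma\le e\alpha\varepsilon/d$. If $\gamma\sigma>1$, Theorem 3 forces $\sigma\le C\alpha\varepsilon/d$. ∎

Nguyen et al. (2019) choose $\gamma=d/(e\alpha\varepsilon)$. A batch size quadratic in $d$ is thus necessary at their temperature, and the saving comes from running the chain warmer.

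### 3.2 Nearly Convex Problems: Nested Valleys and a Pump

The next instance has two parts. In the first, the chain is held at a great height by moving into ever larger classes. In the second, a flat sawtooth pumps it back into small classes. A weaker pump only lowers the fraction of time spent in the first part.

**Theorem 4.** Let $r\ge1$, $k=\lfloor r/2\rfloor$, $0<\alpha\le1/2$ and $d\ge C$. Let $\gamma=1/c$ and $0<\sigma\le c$. There is an $(\alpha,c,r)$-nearly convex function on a $d$-regular graph with
$$\mathbf E_\mu f\ge\frac c{C\alpha}\left(\log d+\theta^4\exp_k(d/100)\right).$$

*Proof.* Theorem 3 with $m=\alpha/(1-\alpha)$ gives the logarithmic term, so it suffices to obtain the other. Rescale so that $c=\gamma=1$. Put
$$w=\lfloor d/10\rfloor,\qquad\ell_0=\lceil d/100\rceil,\qquad\ell_t=\lceil e^{\ell_{t-1}}\rceil,\qquad N=\lfloor\ell_k/\alpha\rfloor,$$
and let $\pi_t(i)=\max\{i-\ell_t,\lfloor i/2\rfloor\}$.

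*The diagram.* There are slices $j=0,\dots,J$, and we will let $J\to\infty$. All classes in slice $j$ have size $8^j$.

- Slice $j$ has *ladder classes* $(i,j)$ of value $i$, for $0\le i\le N$. Join $(i,j)$ to $(i+1,j+1)$, when both exist, with multiplicity $8w$ upward and $w$ downward.
- For $i\ge1$, join $(i,j)$ to $(\pi_0(i),j)$ with multiplicity one.
- For $i\ge1$ and $1\le t\le k$, slice $j$ has a *ridge* of type $t$ at $i$, with value $i+\ell_{t-1}$. Join it to $(i,j)$ and $(\pi_t(i),j)$ with multiplicity one.
- The *pump* is a path of new classes from $(0,J)$ to $(0,0)$, with values $0,u,2u,0,u,2u,\dots,0$. It has $J$ blocks of $3\lceil6/A\rceil$ edges. The second edge of each block has multiplicity $w$ forward and $8w$ backward, so it divides the size by $8$. Its other edges have multiplicity $w$ in both directions.

All degrees are at most $9w+3(k+1)\le d-2$.

*Near convexity.* Pump classes of positive value are adjacent to a zero class, so they lie in $\mathcal C$. Now start from a ladder class with index $i_0\ge1$, and stay in its slice. Put $i_{t+1}=\pi_t(i_t)$. Let $v_0=i_0$, and for $t\ge1$ let $v_t$ be the ridge of type $t$ at $i_t$. Follow the path
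$$v_0,\ i_1,\ v_1,\ i_2,\ v_2,\ \dots$$
and stop at the first $v_t$ for which $i_{t+1}=\lfloor i_t/2\rfloor$ or $t=k$.

This path has at most $2k\le r$ edges. Each ridge on it has value $i_t+\ell_{t-1}=i_{t-1}$, so the path never rises above its start. At the final class $v_t$, either $i_{t+1}\le i_t/2$, or $i_{t+1}=i_t-\ell_k$ with $\ell_k\ge\alpha N$. In both cases $i_{t+1}\le(1-\alpha)f(v_t)$, so $v_t\in\mathcal C$. A ridge of type $t$ uses the same construction, starting at $v_t$.

*The mass of the ladder.* Let $M$ be the stationary mass of all ladder classes. Downhill moves are accepted with probability at least $1/2$. By its balance equation, a ridge therefore has at most the combined mass of its two neighbors. A ladder class meets at most $3k$ ridges, so the ridges have total mass at most $3kM$.

Number the pump classes $0,\dots,N'$ from $(0,J)$ to $(0,0)$, so that $J\le N'\le CJ/A$. Write $\mu_l$ for their masses and $\rho_l^\pm$ for their forward and backward transition probabilities. By stationarity, the net flow
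$$I=\mu_l\rho_l^+-\mu_{l+1}\rho_{l+1}^-$$
does not depend on $l$. The same net flow leaves slices $0,\dots,j$ for each $j<J$, and it can leave only from ladder classes of slice $j$. Summing over $j$ gives $I\le M/J$.

By (5), any three consecutive ratios $\rho_{l+1}^-/\rho_l^+$ have product at most $e^{-A}$, apart from one factor $8$ per block. So any $t$ consecutive ratios have product at most $Ce^{-At/6}$. Also $\rho_l^+\ge1/C$. Iterating $\mu_l=I/\rho_l^++\mu_{l+1}\rho_{l+1}^-/\rho_l^+$ and using $\mu_{N'}\le M$, we get
$$\mu_l\le CM\left(\frac1{AJ}+e^{-A(N'-l)/6}\right). \tag{7}$$
The pump thus has mass at most $CM/A^2$. As all masses sum to one, $M\ge\theta^4/C$.

Taking $l=0$ in (7) shows that $\mu(0,J)\to0$ as $J\to\infty$. Every class of slice $J$ reaches $(0,J)$ along a path in that slice whose probability does not depend on $J$. So the mass of the whole slice $J$ tends to zero.

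*The height on the ladder.* Give $(i,j)$ the index $i$, each ridge the index of its lower neighbor, and each pump class the index $0$. Let $V=(N-\text{index})^2$. No move out of a ridge or an interior pump class increases $V$.

Consider $(i,j)$ with $j<J$. If $i<N$, Lemma 1 shows that moves between slices raise the index in expectation by at least
$$\frac wd\,(8a(1)-1)\ge\frac1{11}\Big(\frac4e-1\Big)\ge\frac1{24}.$$
The expected loss of index through all other moves is at most
$$\frac1d\Big(\ell_0+\sum_{t=1}^k2\ell_te^{-\ell_{t-1}}\Big)\le\frac{\ell_0+4k}d\le\frac1{96}.$$
A loss of $\ell$ raises $V$ by at most $2N\ell$. Since $N\ge48$, for all $i\le N$ we obtain
$$PV-V\le-\frac{N-i}{12}+1+\frac N{48}\le\frac{i-N/2}{12}.$$
In slice $J$ we use $PV-V\le N^2$. Averaging under $\mu$ gives
$$\mathbf E_\mu f\ge\sum_{i,j}i\,\mu(i,j)\ge\frac{MN}2-o(1)\qquad(J\to\infty).$$
Finally, $M\ge\theta^4/C$ and $N\ge\exp_k(d/100)/(2\alpha)$. ∎

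Theorem 2 of Nguyen et al. (2019) takes $\gamma=1/c$ and $s=2r\gamma^2R^2$, so that $\theta^2=1/r$. It asserts an error of at most $3cd^{r+1}e^r/\alpha$ at all large times. Theorem 4 contradicts this for every $r\ge2$ and large $d$. Choosing $c$ small puts our instance in their range $[0,1]$.

Their proof bounds the probability of following an escape path from below by $d^{-(r+1)}e^{-cr\gamma}$. A bound of this kind holds when every step rises by at most $c$. Definition 2 limits only the rise above the starting point, and our ridges use this difference. The example does not apply under the stricter per-step condition.

## 4 Conclusions and Future Work

We determined the worst-case long-run error of noisy simulated annealing up to constants for strongly convex functions. For nearly convex functions, we determined the height of the tower. In both cases the error splits into a term due to the temperature, which is logarithmic in the degree, and a term due to refreshing the estimates, which carries the factor $\theta^4$. Keeping the estimate of the current node removes the second term.

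The top of the tower lies between $d/100$ and $d^C$, and we have not closed this gap. The graphs in Theorem 4 are enormous, so it would be useful to know how much of the effect survives at moderate sizes. Our results concern fixed parameters and the expected value at the current node. Time-varying schedules, other output rules, and the running time of the pseudo-marginal variant on these classes remain open.

## References

- P. Alquier, N. Friel, R. Everitt, and A. Boland. Noisy Monte Carlo: convergence of Markov chains with approximate transition kernels. *Statistics and Computing*, 26, 2016.
- C. Andrieu and G. O. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. *Annals of Statistics*, 37, 2009.
- M. A. Beaumont. Estimation of population growth or decline in genetically monitored populations. *Genetics*, 164, 2003.
- C. Bouttier and I. Gavra. Convergence rate of a simulated annealing algorithm with noisy observations. *Journal of Machine Learning Research*, 20, 2019.
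- J. Branke, S. Meisel, and C. Schmidt. Simulated annealing in the presence of noise. *Journal of Heuristics*, 14, 2008.
- D. M. Ceperley and M. Dewing. The penalty method for random walks with uncertain energies. *Journal of Chemical Physics*, 110, 1999.
- S. B. Gelfand and S. K. Mitter. Simulated annealing with noisy or imprecise energy measurements. *Journal of Optimization Theory and Applications*, 62, 1989.
- W. J. Gutjahr and G. C. Pflug. Simulated annealing for noisy cost functions. *Journal of Global Optimization*, 8, 1996.
- M. Jerrum. Large cliques elude the Metropolis process. *Random Structures and Algorithms*, 3, 1992.
- N. Lin, Y. Liu, and A. Smith. Perturbation analysis of Markov chain Monte Carlo for graphical models. arXiv:2312.14246, 2023.
- F. J. Medina-Aguayo, A. Lee, and G. O. Roberts. Stability of noisy Metropolis–Hastings. *Statistics and Computing*, 26, 2016.
- T. Nguyen, A. Shameli, Y. Abbasi-Yadkori, A. Rao, and B. Kveton. Sample efficient graph-based optimization with noisy observations. *AISTATS*, 2019. We refer to the updated version, arXiv:2006.02672.
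- P. Reimann. Brownian motors: noisy transport far from equilibrium. *Physics Reports*, 361, 2002.
- D. Rudolf and N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli*, 24, 2018.
- G. H. Sasaki and B. Hajek. The time complexity of maximum matching by simulated annealing. *Journal of the ACM*, 35, 1988.
- J. Schnakenberg. Network theory of microscopic and macroscopic behavior of master equation systems. *Reviews of Modern Physics*, 48, 1976.
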